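# Two-regime weak autoregressions without mixing: aperiodicity and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a uniformly stable autoregression of order $p$ whose coefficients switch between two regimes. The regime process is observed, stationary, ergodic and independent of the noise. Boubacar Maïnassara and Rabehasaina proved that least squares is asymptotically normal in such models when both the noise and the regimes are mixing. We study what remains without mixing, for stationary noises with a bounded fourth moment and a conditional variance bounded away from zero. The difference between the two regimes can be estimated consistently if and only if the regime process is not periodic. In that case one estimator is consistent uniformly over the noise, and it recovers all the coefficients when the regimes differ. For a holiday recurring with a Diophantine irrational period longer than two days, the minimax rate is exactly $1/\log n$, while least squares can be inconsistent. Other irrational periods give arbitrarily slow rates, and each $n^{-\gamma}$ with $0<\gamma<1/2$ is the minimax rate for some regime process.

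## 1 Introduction

ARMA models whose coefficients change at observed dates describe series driven by a calendar or another external signal. Francq and Gautier (2004a,b) developed their least squares theory for recurrent changes and independent errors. Weak models, in which the errors are only uncorrelated, were studied by Francq and Zakoïan (1998) for constant coefficients and by Francq, Roy and Saidi (2011) for periodic ones. Boubacar Maïnassara and Rabehasaina (2020), hereafter BMR, proved $\sqrt n$-asymptotic normality of the least squares estimator (LSE) for weak ARMA models with observed regime changes. Hidden Markov regimes are treated in Boubacar Maïnassara, Bra and Rabehasaina (2026).

The central limit theorem of BMR requires strong mixing of both the noise and the regimes. Yet one of their motivating examples is the succession of working days and holidays, and a calendar built from fixed cycles does not mix. A white noise may contain a hidden cycle with the period of the calendar and still be independent of it, because the two phases are independent. That cycle can then pass for a regime effect.

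We ask how far the theory of BMR extends once mixing is dropped. We treat uniformly stable autoregressions with two regimes, under a moment bound and a non-degeneracy condition on the noise.

* Periodicity is the only obstruction to consistent estimation of the regime effect (Theorem 3.3).
* The rate $n^{-1/2}$ cannot be kept. For a holiday with a Diophantine irrational period longer than two days, the minimax rate is $1/\log n$, and other irrational periods make it arbitrarily slow (Theorem 4.1). Every rate $n^{-\gamma}$, $0<\gamma<1/2$, also occurs (Theorem 4.3).
* One estimator attains the rates $1/\log n$ and $n^{-\gamma}$ without knowing the law of the regimes. The LSE can be inconsistent for the holiday calendar (Proposition 4.2).

Several ideas come from elsewhere. Lack of uniformity under unrestricted autocorrelation is well known (Pötscher, 2002), as is the use of randomized regressors against arbitrary noise (Granichin, 2004). The calendars in our examples are not randomized, apart from one initial phase. Our estimator borrows from regression discontinuity (Hahn, Todd and van der Klaauw, 2001) and from balancing weights (Zubizarreta, 2015). The aperiodicity criterion is related to the theorem of Helson (1953) on idempotent measures, and its proof ends with a word count in the manner of Morse and Hedlund (1938). Hilbert's matrix is used as in Kwapień and Pełczyński (1970). Hiding an additive signal in a noise whose spectrum is proportional to the modulus of the signal's transform is classical in robust detection (Zetterberg, 1962; Kassam and Poor, 1985). Here the signal enters through a recursion and the noise must remain white. To our knowledge, the criterion and the rates are new.

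Section 2 sets out the model. Section 3 treats a general regime process, Section 4 gives the examples with exact rates, and Section 5 concludes. The longer proofs are in the appendix.

## 2 Model and assumptions

We observe $(X_t,\Delta_t)$, $t=1,\dots,n$, where $\Delta_t\in\{1,2\}$ and $(X_t)_{t\in\mathbb Z}$ is the stationary solution of
$$X_t=a(\Delta_t)'Y_t+\epsilon_t,\qquad Y_t=(X_{t-1},\dots,X_{t-p})'.\tag{1}$$
The parameter is $\theta=(a(1),a(2))\in\mathbb R^{2p}$, and the *regime effect* is $\beta(\theta)=a(2)-a(1)$. Fix $\rho\in(0,1)$ and $M\ge M_0$. Here $M_0$ is an absolute constant, large enough to bound the fourth moments of the noises constructed below.

**(H1)** $(\Delta_t)$ is strictly stationary and ergodic, takes both values with positive probability, and is independent of $(\epsilon_t)$.

**(H2)** $\theta\in\Theta:=\{\theta:\sum_{i=1}^p|a_i(s)|\le\rho,\ s=1,2\}$.

**(H3)** $(\epsilon_t)$ is strictly stationary, $\mathbb E\epsilon_t^4\le M$, and $\operatorname{Var}(\epsilon_t\mid\epsilon_u,\,u<t)\ge1/M$ a.s.

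Put $\varrho=\rho^{1/p}$. By induction on the lag, (H2) gives
$$X_t=\sum_{k\ge0}\psi_k(\Delta_t,\dots,\Delta_{t-k+1})\,\epsilon_{t-k},\qquad \psi_0=1,\quad|\psi_k|\le\varrho^k.\tag{2}$$

We use three classes of noise laws, $\mathcal W_0\subset\mathcal W\subset\mathcal N$.

* $\mathcal N$ consists of all laws satisfying (H3).
* $\mathcal W$ consists of the ergodic weak white noises in $\mathcal N$, that is, the ergodic, centered and uncorrelated ones.
* $\mathcal W_0$ consists of the members of $\mathcal W$ with moments of all orders and geometrically decaying strong mixing coefficients.

Each noise in $\mathcal W_0$ meets the noise assumptions of BMR, but no common mixing rate is imposed.

The process $(\Delta_t)$ is *periodic* if, for some $k\ge1$, $\Delta_{t+k}=\Delta_t$ for all $t$ a.s. Otherwise it is *aperiodic*. We write $|\cdot|$ for the Euclidean norm and $\|x\|$ for the distance from $x$ to $\mathbb Z$. The loss is
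$$L(T,\theta)=|\beta(T)-\beta(\theta)|+|\beta(\theta)|\,|T-\theta|.$$
It always controls the regime effect, and it controls the whole parameter when the regimes differ. The letters $c,C$ denote positive constants that may change from line to line.

## 3 Case of a general ergodic process $(\Delta_t)_{t\in\mathbb Z}$

### 3.1 Preliminary results

We compare dates that share a long regime history but differ in the current regime. A *matching* consists of an integer $m\ge p$, a word $u\in\{1,2\}^m$, and two probability vectors $w^1,w^2$, where $w^s$ is supported on
$$\{t:\ m<t\le n-p,\ (\Delta_{t-m},\dots,\Delta_{t-1})=u,\ \Delta_t=s\}.$$
Its *imbalance* is
$$\varrho^m+\sup_{\lambda\in\mathbb R}\Big|\sum_t(w^2_t-w^1_t)e^{\mathrm i\lambda t}\Big|.$$
Let $D_n$ be the smallest imbalance, with $D_n=3$ if there is no matching. It depends only on $\Delta_1,\dots,\Delta_n$ and is non-increasing in $n$. For fixed $(m,u)$ the minimization is convex.

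Take a matching that attains $D_n$, put $\epsilon_t(\theta)=X_t-a(\Delta_t)'Y_t$, and define
$$S_h(\theta)=\sum_t(w_t^2-w_t^1)\,\epsilon_{t+h}(\theta)\,Y_t,\qquad \tilde\theta_n\in\arg\min_{\theta\in\Theta}\sum_{h=0}^p|S_h(\theta)|^2.$$
Set $\tilde\theta_n=0$ if there is no matching. The estimator uses only $p$, $\rho$ and the data.

**Proposition 3.1.** *Assume (H1)–(H3). For each $\alpha\in(0,1)$ there is $C=C(\alpha,p,\rho,M)$ such that, for every $n$ and every regime path,*
$$\sup_{\Theta\times\mathcal N}\mathbb P\big(L(\tilde\theta_n,\theta)>CD_n\ \big|\ (\Delta_t)_{t\in\mathbb Z}\big)\le\alpha.$$

**Proposition 3.2.** *If $(\Delta_t)$ is stationary, ergodic and aperiodic, then $D_n\to0$ a.s.*

### 3.2 Asymptotic properties

**Theorem 3.3 (Consistency and aperiodicity).** *Assume (H1)–(H3).*

*(a) If $(\Delta_t)$ is aperiodic, then $\sup_{\Theta\times\mathcal N}\mathbb P(L(\tilde\theta_n,\theta)>x)\to0$ for every $x>0$.*

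*(b) If $(\Delta_t)$ is periodic, no sequence of estimators of $\beta(\theta)$ is consistent in probability at every point of $\Theta\times\mathcal W$.*

*(c) If $(\Delta_t)$ is periodic, there is $c>0$ with the following property. For all $\theta,\theta'\in\Theta$ and all $n$, one can choose a noise in $\mathcal W_0$ for each parameter so that the two laws of the sample are at total variation distance at most $1-c$.*

**Remark 3.4.** When $\beta(\theta)=\beta(\theta')=0$, the proof of (c) works for every regime process. The factor $|\beta(\theta)|$ in the loss therefore cannot be dropped.

## 4 Examples

Let $\theta_b$ be the parameter with $a(1)=0$ and $a(2)=(b,0,\dots,0)'$, and let $\Theta_*=\{\theta_b:\rho/2\le b\le3\rho/4\}$. We say that *the minimax rate is $r_n$* if both of the following hold for all large $n$.

* For each $\alpha>0$ there is $C$ with $\sup_{\Theta\times\mathcal N}\mathbb P(L(\tilde\theta_n,\theta)>Cr_n)\le\alpha$.
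* There is $c>0$ with $\sup_{\Theta_*\times\mathcal W_0}\mathbb P(|\beta(T_n)-\beta(\theta)|\ge cr_n)\ge c$ for every estimator $T_n$, even one that uses the law of $(\Delta_t)$.

Then $r_n$ is the optimal rate for $\beta(\theta)$ on $\Theta$, and for $\theta$ on $\{\theta\in\Theta:|\beta(\theta)|\ge\rho/2\}$, over each of the three noise classes. The least favourable noises depend on $n$.

### 4.1 A holiday with an irrational period

Let $\omega\in(0,1/2)$ be irrational, let $U$ be uniform on $\mathbb R/\mathbb Z$, and set
$$x_t=U+t\omega \bmod 1,\qquad \Delta_t=2\iff x_t\in[0,\omega).\tag{3}$$
Regime 2 marks the days on which an event of period $1/\omega$ falls, such as an idealized new moon. This Sturmian process is stationary, ergodic and aperiodic. Define
$$Q_n=\min\{Q\ge1:\|Q\omega\|\le1/(8n)\},\qquad\kappa=\min(\omega,1-2\omega).$$
Dirichlet's approximation theorem gives $Q_n\le8n$.

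**Theorem 4.1.** *Assume (H1)–(H3), with regimes given by (3).*

*(a) For every $n$ and every estimator $T_n$,*
$$\sup_{\Theta_*\times\mathcal W_0}\mathbb P\Big(|\beta(T_n)-\beta(\theta)|\ge\frac{\rho}{8(1+\log Q_n)}\Big)\ge\frac{\kappa}{256}.$$

*(b) Suppose that $\omega$ is Diophantine, that is, $\|k\omega\|\ge ck^{-\nu}$ for some $c,\nu>0$ and all $k\ge1$. Then $D_n=O(1/\log n)$ uniformly in $U$, and the minimax rate is $1/\log n$.*

*(c) For every positive sequence $r_n\to0$ there is an irrational $\omega\in(1/4,1/3)$ with $\liminf_n r_n(1+\log Q_n)=0$. For this calendar no estimator of $\beta(\theta)$ has error $O_{\mathbb P}(r_n)$ uniformly on $\Theta_*\times\mathcal W_0$.*

Almost every $\omega$ is Diophantine. The next result shows that least squares can fail for every $\omega$, with one fixed noise.

**Proposition 4.2.** *Let $p=1$, $\theta=\theta_b$ with $|b|<\rho$, and let the regimes be given by (3). Take*
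$$\epsilon_t=\eta_t+\cos\{2\pi(U'+t\omega)\}\,\eta_{t-1},$$
*where the $\eta_t$ are iid $N(0,1)$, $U'$ is uniform, and $\eta,U,U'$ are independent. This noise belongs to $\mathcal W$. The LSE of $a(2)$ converges a.s. to a limit that is a.s. different from $b$.*

*Proof.* The noise is a factor of the product of an irrational rotation and an iid sequence, so it is ergodic. It is white because the cosine has mean zero, and its conditional variance is at least 1.

Put $y_t=\mathbb 1\{\Delta_t=2\}$. Holidays are never consecutive, so $X_{t-1}=\epsilon_{t-1}$ when $y_t=1$. The LSE is thus the projection on $[-\rho,\rho]$ of
$$b+\frac{n^{-1}\sum_t y_t\epsilon_t\epsilon_{t-1}}{n^{-1}\sum_t y_t\epsilon_{t-1}^2}.$$
Given $(U,U')$, the summands are 2-dependent with bounded variances. By the strong law and equidistribution, the denominator converges to a number in $[\omega,2\omega]$. The numerator converges to
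$$\int_0^\omega\cos\{2\pi(x+U'-U)\}\,dx=\frac{\sin\pi\omega}{\pi}\cos\{2\pi(U'-U)+\pi\omega\},$$
which is a.s. non-zero. ∎

This example meets the hypotheses of the consistency theorem of BMR (Theorem 3.7 of the arXiv version), which does not assume mixing. Its proof takes two independent ergodic processes to be jointly ergodic, and this fails here. Joint ergodicity does hold under the mixing assumption of their central limit theorem.

### 4.2 Calendars with polynomial rates

Fix $\gamma\in(0,1/2)$, and put $\tau=2\gamma/(1-2\gamma)$ and $N_j=2^{\lfloor\tau j\rfloor}$. Let $s_0=1,s_1,s_2,\dots$ be the Rudin–Shapiro signs. For every power of two $N$ they satisfy (Rudin, 1959)
$$\sup_\lambda\Big|\sum_{k<N}s_ke^{\mathrm i\lambda k}\Big|\le\sqrt{2N}.\tag{4}$$
Let $U$ be a uniformly distributed 2-adic integer. Write $t+U=2^j(2k+1)$ with $k$ a 2-adic integer, call $j$ the *level* of $t$, and set
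$$\Delta_t=2\iff j\ge1\ \text{ and }\ s_{k\bmod N_j}=1.\tag{5}$$
This process is stationary and ergodic, being a factor of $U\mapsto U+1$.

**Theorem 4.3.** *Assume (H1)–(H3), with regimes given by (5). Then $D_n=O(n^{-\gamma})$ uniformly in $U$, and the minimax rate is $n^{-\gamma}$.*

## 5 Conclusion

Under (H1)–(H3), the regime effect can be estimated consistently exactly when the regimes are aperiodic. The rate then depends on the arithmetic of the calendar, and no rate holds for all aperiodic calendars.

The lower bounds apply to every ARMA model with regime changes that contains the parameters used here. The upper bounds are proved only for two regimes and without a switching moving-average part. We have shown that $D_n$ gives the minimax rate in Theorems 4.1(b) and 4.3, and we do not claim this for every regime process.

## Appendix A: Proofs

### A.1 Proof of Proposition 3.1

We condition on the regime path and write $d=D_n$. The loss is bounded on $\Theta\times\Theta$, so we may assume that $d$ is below a constant depending on $(\alpha,p,\rho,M)$. In particular a matching exists.

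For a sequence $(g_t)$ put $\langle g_t\rangle_s=\sum_tw_t^sg_t$ and $[g_t]=\langle g_t\rangle_2-\langle g_t\rangle_1$. We write $R=O_*(x)$ if $\mathbb P(|R|>Kx)\to0$ as $K\to\infty$, uniformly in $n$, the path, $\theta$ and the noise. By (2), the $X_t$ are bounded in $L^4$.

**Step 1: balance.** We show that
$$[Y_tY_t']=O_*(d),\qquad S_h(\theta)=[\epsilon_{t+h}Y_t]=O_*(d),\quad0\le h\le p.\tag{6}$$
Let $(g_t)$ be real, stationary and square integrable. By Herglotz's theorem, $\mathbb E g_0g_k=\int e^{\mathrm i\lambda k}\,d\mu(\lambda)$ for a measure $\mu$ of mass $\mathbb Eg_0^2$. Hence
$$\mathbb E\big([g_t]^2\big)=\int\Big|\sum_t(w^2_t-w^1_t)e^{\mathrm i\lambda t}\Big|^2d\mu(\lambda)\le d^2\,\mathbb Eg_0^2.\tag{7}$$
For $t$ in the support of the weights, the coefficients of $\epsilon_{t-1},\dots,\epsilon_{t-m}$ in $Y_t$ are determined by $u$. For every $t\in\mathbb Z$, let $\bar Y_t$ be this fixed linear function of $\epsilon_{t-1},\dots,\epsilon_{t-m}$. Then $(\bar Y_t,\epsilon_t)$ is stationary. On the support, $Y_t-\bar Y_t$ has $L^4$ norm at most $C\varrho^m\le Cd$. Applying (7) to the entries of $\bar Y_t\bar Y_t'$ and $\epsilon_{t+h}\bar Y_t$ gives (6).

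**Step 2: non-degeneracy.** Let $G=\langle Y_tY_t'\rangle_1$. We show that for small $d$ its least eigenvalue is at least a constant $c>0$, with probability at least $1-\alpha/2$.

Put $e_t=\epsilon_t-\mathbb E(\epsilon_t\mid\epsilon_u,u<t)$, let $v_t\ge1/M$ be its conditional variance, and let $\mathbf e_t=(e_{t-1},\dots,e_{t-p})'$. The matrix $B=\langle Y_t\mathbf e_t'\rangle_1$ has entries $B_{ji}=\langle X_{t-j}e_{t-i}\rangle_1$. For $j\ge i$, the variables
$$X_{t-j}e_{t-i}-\mathbb 1\{j=i\}\,v_{t-i}$$
are martingale differences in $t$ with bounded variances. The vectors $w^1,w^2$ have disjoint supports, so Parseval's identity gives $\sum_t(w^1_t)^2\le d^2$.

It follows that $B=B_0+O_*(d)$, where $B_0$ is upper triangular, has entries $O_*(1)$, and has diagonal entries at least $1/M$. Thus $B_0^{-1}=O_*(1)$. By the Cauchy–Schwarz inequality,
$$|B'z|^2\le(z'Gz)\,\langle|\mathbf e_t|^2\rangle_1\qquad\text{for all }z\in\mathbb R^p,$$
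and the last factor is $O_*(1)$. The claim follows. From now on we work on the event where it holds.

**Step 3: solving the equations.** Write $\tilde\theta_n-\theta=(z(1),z(2))$ and $\beta=\beta(\theta)$. The vectors $z(s)$ are bounded. By (6) and the definition of $\tilde\theta_n$,
$$[Y_tY_{t+h}'z(\Delta_{t+h})]=S_h(\theta)-S_h(\tilde\theta_n)=O_*(d),\qquad0\le h\le p.\tag{8}$$
For $h=0$ the left side is $G\{z(2)-z(1)\}+O_*(d)$. Therefore
$$\beta(\tilde\theta_n)-\beta=z(2)-z(1)=O_*(d).\tag{9}$$
Put $R_j=[X_{t+j}Y_t]$. By (9), we may replace $z(\Delta_{t+h})$ by $z(1)$ in (8), which gives
$$\sum_{i=1}^pz_i(1)R_{h-i}=O_*(d),\qquad1\le h\le p.\tag{10}$$
By (6), $R_j=O_*(d)$ for $-p\le j<0$, and $R_0=G\beta+O_*(d)$. For $0\le j\le p$, equation (1) gives
$$R_j=\sum_{i=1}^pa_i(1)R_{j-i}+\big[\mathbb 1\{\Delta_{t+j}=2\}(\beta'Y_{t+j})Y_t\big]+S_j(\theta),$$
so $R_j=O_*(|\beta|+d)$ by induction. Hence (10) becomes
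$$z_h(1)\,G\beta=-\sum_{i<h}z_i(1)R_{h-i}+O_*(d),$$
and therefore
$$|\beta|\,|z_h(1)|\le O_*(1)\sum_{i<h}|\beta|\,|z_i(1)|+O_*(d).$$
Induction on $h$ gives $|\beta|\,|z(1)|=O_*(d)$. Together with (9), this proves the proposition. ∎

### A.2 Proof of Proposition 3.2

Fix a path on which each finite word has frequency equal to its probability. Almost every path has this property. We suppose that $\lim D_n=2c>0$ and show that the process is periodic.

Choose $m\ge p$ with $\varrho^m\le c$. For $u\in\{1,2\}^m$, let $I_{u,s}$ be the set of dates $t>m$ that are preceded by $u$ and have $\Delta_t=s$.

Suppose that $I_{u,1}$ and $I_{u,2}$ are both non-empty. Consider the functions $\lambda\mapsto\sum_t(w^2_t-w^1_t)e^{\mathrm i\lambda t}$, where $w^s$ is a finitely supported probability on $I_{u,s}$. They form a convex set at uniform distance at least $c$ from 0. By the Hahn–Banach and Riesz theorems there is a finite complex measure $\mu_u$ on the circle whose transform $\hat\mu_u(t)=\int e^{\mathrm i\lambda t}d\mu_u$ satisfies
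$$\operatorname{Re}\hat\mu_u(t)-\operatorname{Re}\hat\mu_u(t')\ge c\qquad(t\in I_{u,2},\ t'\in I_{u,1}).$$
After rescaling and adding an atom at 0, we have $\operatorname{Re}\hat\mu_u\ge3$ on $I_{u,2}$ and $\operatorname{Re}\hat\mu_u\le-3$ on $I_{u,1}$. If one of the two sets is empty, an atom at 0 achieves the same.

Split $\mu_u$ into finitely many atoms, a part of total variation at most 1, and an atomless part. Wiener's lemma (Katznelson, 2004, Chapter I) states that $N^{-1}\sum_{t=1}^N|\hat\mu(t)|^2\to0$ for every finite atomless measure $\mu$. The transform of the last part therefore has modulus at most 1 outside a set of density zero. We obtain finite sums $f_u(t)=\operatorname{Re}\sum_jc_{u,j}e^{\mathrm i\lambda_{u,j}t}$ and a set $\mathcal Z$ of density zero such that, for all $u$,
$$f_u\ge1\ \text{ on }I_{u,2}\setminus\mathcal Z,\qquad f_u\le-1\ \text{ on }I_{u,1}\setminus\mathcal Z.\tag{11}$$

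By compactness of the torus, we can partition the dates into finitely many classes, say $K$, such that any $t,t'$ in the same class satisfy
$$\sum_{u,j}|c_{u,j}|\,|e^{\mathrm i\lambda_{u,j}t}-e^{\mathrm i\lambda_{u,j}t'}|\le1.$$
Then $|f_u(t+k)-f_u(t'+k)|\le1$ for all $u$ and $k$.

Suppose that $t,t'>m$ lie in the same class, are preceded by the same word of length $m$, and that $[t,t+N)$ and $[t',t'+N)$ avoid $\mathcal Z$. By (11) and induction on $k$, we have $\Delta_{t+k}=\Delta_{t'+k}$ for $0\le k<N$.

Every word of length $N$ with positive probability has positive frequency, so it occurs on an interval that avoids $\mathcal Z$. There are therefore at most $2^mK$ such words, whatever $N$ is. The law of $(\Delta_t)$ thus has finite support. The shift permutes this support, so the process is periodic. ∎

### A.3 Tools for the lower bounds

The next lemma turns a correlated process into a mixing white noise, while leaving it unchanged on a long window with a fixed probability.

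**Lemma A.1.** *Let $(\eta_t)$ be iid $N(0,1)$ and independent of a random element $V$. Let*
$$\zeta_t=\eta_t+\sum_{i=1}^{\ell}c_{t,i}\,\eta_{t-i},$$
*where the vectors $(c_{t,i})_i$ are functions of $V$ and form a stationary sequence. Assume that $\zeta_0$ has moments of all orders and $\mathbb E\zeta_0^4\le M$. For each $N$ one can construct, jointly with $(V,\eta)$, a noise $\epsilon$ in $\mathcal W_0$ and an event $\mathcal E$ such that:*

1. *$\mathcal E$ is independent of $(V,\eta)$ and $\mathbb P(\mathcal E)\ge2^{-\ell-2}$;*
2. *on $\mathcal E$, $\epsilon_t=\zeta_t$ for $|t|\le N$;*
3. *given $\mathcal E$, $(\eta_t)_{t\ge-N}$ is independent of $\big(V,(\eta_t,\epsilon_t)_{t<-N}\big)$.*

*Proof.* Let $(\sigma_t)$ be the periodic extension of $\ell+1$ independent uniform signs, independent of $(V,\eta)$. The process $(\sigma_t\zeta_t)$ is stationary and centered. It is uncorrelated at lags $1,\dots,\ell$ because of the signs, and at larger lags because $\zeta$ is.

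Take independent copies $(V^k,\eta^k,\sigma^k)$, $k\in\mathbb Z$. Mark each integer independently with probability $\vartheta$, and let $k(t)$ be the last mark not after $t$. Put
$$\epsilon_t=\sigma_t^{k(t)}\zeta_t^{k(t)}.$$
This process is stationary. Conditioning on the marks shows that it is white, and $|\epsilon_t|$ has the law of $|\zeta_0|$.

Given the marks, all the $V^k$ and $\sigma^k$, and all the $\eta^k_s$ with $s<t$, the past of $\epsilon$ is known and $\epsilon_t$ has variance 1. So (H3) holds.

If there is a mark in $(t,t+h]$, then $(\epsilon_s)_{s\ge t+h}$ is a function of the marks and copies with index above $t$. These are independent of $(\epsilon_s)_{s\le t}$. The strong mixing coefficient at lag $h$ is therefore at most $(1-\vartheta)^h$, which also gives ergodicity.

Identify $(V,\eta)$ with copy number $k(-N)$. Let $\mathcal E$ be the event that $(-N,N]$ contains no mark and all the signs of that copy equal $+1$. Then $\mathbb P(\mathcal E)=(1-\vartheta)^{2N}2^{-\ell-1}$, which is at least $2^{-\ell-2}$ for small $\vartheta$. The other assertions follow by conditioning on the marks and signs. ∎

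The construction is always taken independent of $(\Delta_t)$. We also use two standard facts.

**(F1)** The total variation distance between $N(0,I)$ and $N(h,I)$ is at most $|h|/2$, by Pinsker's inequality.

**(F2)** Suppose that two laws of the sample satisfy $\mathbb P_j\ge c\,\mathbb Q_j$, $j=0,1$, where $\mathbb Q_0,\mathbb Q_1$ are probabilities at total variation distance at most $1/2$. Then $\mathbb P_0(A)+\mathbb P_1(A^c)\ge c/2$ for every event $A$. If the two regime effects are at distance $\delta$, every estimator thus errs by at least $\delta/2$ with probability at least $c/4$ under one of the two laws.

### A.4 Proof of Theorem 3.3

Part (a) follows from Propositions 3.1 and 3.2.

Now let $(\Delta_t)$ have minimal period $k$. By ergodicity it is uniform on the $k$ shifts of one sequence. Let $\tilde\Delta$ be an independent copy. The event $\{\tilde\Delta=\Delta\}$ has probability $1/k$ and is independent of $\Delta$. Let $\eta$ be iid $N(0,1)$ and independent of both.

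*(b)* In a first model take $\theta=0$ and $\epsilon=\eta$, so that $X=\eta$. In a second model take $\theta\in\Theta\setminus\{0\}$ with $a_i(\cdot)=0$ for $i>1$ and $\mathbb E a_1(\Delta_0)=0$. Then $\beta(\theta)\ne0$. Use the noise
$$\epsilon_t=\eta_t-a_1(\tilde\Delta_t)\eta_{t-1}.$$
It is ergodic, satisfies (H3), and is white because $\mathbb Ea_1(\tilde\Delta_0)=0$.

On $\{\tilde\Delta=\Delta\}$ we again have $X=\eta$. The second law of $(X,\Delta)$ therefore dominates $1/k$ times the first. An estimator that converges to 0 under the first law cannot converge to $\beta(\theta)$ under the second.

*(c)* For $\theta\in\Theta$, apply Lemma A.1 with $V=\tilde\Delta$, $\ell=p$, $N\ge n$ and
$$\zeta_t=\eta_t-\sum_{i=1}^pa_i(\tilde\Delta_t)\eta_{t-i}.$$
The event $\mathcal E'=\mathcal E\cap\{\tilde\Delta=\Delta\}$ is independent of $\Delta$ and has probability at least $2^{-p-2}/k$.

On $\mathcal E'$, the difference $W_t=X_t-\eta_t$ satisfies $W_t=\sum_ia_i(\Delta_t)W_{t-i}$ for $|t|\le N$. Hence
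$$|W_t|\le\varrho^N\max_{1\le i\le p}|W_{-N-i}|,\qquad1\le t\le n.$$
Given $\mathcal E'$, the vector $(\eta_1,\dots,\eta_n)$ is standard Gaussian and independent of $(\Delta,W_1,\dots,W_n)$. By (F1), the conditional law of the sample is within $C\sqrt n\,\varrho^N$ of the law of $(\eta_t,\Delta_t)_{1\le t\le n}$, with $C$ independent of $N$. Choose $N$ so that this is at most $1/4$, do the same for $\theta'$, and apply (F2).

When $\beta(\theta)=0$, the process $\zeta$ does not involve $\tilde\Delta$, and $\mathcal E$ can replace $\mathcal E'$. This proves Remark 3.4. ∎

### A.5 Proof of Theorem 4.1

*(a)* Put $Q=Q_n$, $A=1+\log Q$, $\delta=\rho/(4A)$, $b_0=\rho/2$, $b_1=b_0+\delta$ and $y_t=\mathbb 1\{\Delta_t=2\}$.

**Step 1: a Gaussian process that hides $\delta y$.** Let $r$ be the integer nearest to $Q\omega$. Then $|t\omega-tr/Q|\le1/(8Q)$ for $0\le t\le n$. Let $F_1$ be the event that all the points $U+k/Q$, $k\in\mathbb Z$, are at distance more than $1/(8Q)$ from 0 and from $\omega$ on the circle. Its probability is at least $1/2$.

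On $F_1$ we have $y_t=\varphi(tr)$ for $0\le t\le n$, where $\varphi(k)=\mathbb 1\{U+k/Q\in[0,\omega)\}$ is the indicator of a cyclic interval of $\mathbb Z/Q\mathbb Z$. For $1\le k\le Q/2$, the $k$-th Fourier coefficient of $\varphi$ has modulus at most $1/\{Q\sin(\pi k/Q)\}\le1/(2k)$. Thus, with $\lambda_k=2\pi kr/Q$,
$$y_t=c_0+\sum_{1\le k\le Q/2}(c_k\cos\lambda_kt+c_k'\sin\lambda_kt),\qquad|c_0|\le1,\quad c_k^2+c_k'^2\le k^{-2},$$
where the coefficients depend only on $U$. With independent standard Gaussian variables $\xi_k,\xi'_k$, define
$$Z_t=\xi_0+\sum_{1\le k\le Q/2}(kA)^{-1/2}(\xi_k\cos\lambda_kt+\xi_k'\sin\lambda_kt).$$
This process is stationary and has variance at most 2. On $F_1$, replacing $Z_t$ by $Z_t+\delta y_t$ for $0\le t\le n$ amounts to translating $(\xi,\xi')$ by a vector of squared norm at most
$$\delta^2\Big(1+A\sum_{1\le k\le Q/2}\frac1k\Big)\le2\delta^2A^2\le1.\tag{12}$$

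**Step 2: a guessed calendar.** Let $U'$ be a new uniform phase, put $x'_t=U'+t\omega$, and define $\tilde\Delta$ from $x'$ as in (3). The event $F_2=\{U-U'\in[0,\kappa)\}$ has probability $\kappa$ and is independent of $U$.

Call a date $s$ *doubtful* if $x_s'\in[-\kappa,0)$. Since $\|\omega\|\ge\kappa$ and $\|2\omega\|\ge\kappa$, the triples $\{s-1,s,s+1\}$ around doubtful dates are disjoint.

Let $E_{t,s}$ denote the matrix units acting on sequences, and put
$$H=\sum_{t:\Delta_t=2}E_{t,t-1},\qquad\tilde H=\sum_{t:\tilde\Delta_t=2}E_{t,t-1},\qquad K_s=E_{s,s-1}-E_{s+1,s}.$$
Holidays are never consecutive, so $H^2=0$. Under $\theta_b$ we therefore have $X=(I+bH)\epsilon$.

Work on $F_2$ and write $v=U-U'\in[0,\kappa)$. The calendars differ exactly at the pairs $(s,s+1)$ with $x'_s\in[-v,0)$, that is, with $s$ doubtful and $y_s=1$. There $\Delta$ reads $(2,1)$ and $\tilde\Delta$ reads $(1,2)$. Moreover $\tilde\Delta_{t-1}=2$ implies $x_t\in[\omega,2\omega+\kappa)\subset[\omega,1)$, so $H\tilde H=0$. It follows that
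$$(I+bH)(I-b\tilde H)=I+b(H-\tilde H)=\prod_{s\text{ doubtful}}(I+by_sK_s).\tag{13}$$

Since $K_s^3=0$, we have $I+bK_s=\exp(bK_s-b^2K_s^2/2)$. Put $\Lambda_s=K_s-(b_0+b_1)K_s^2/2$. As $y_s\in\{0,1\}$,
$$I+b_1y_sK_s=(I+b_0y_sK_s)\exp(\delta y_s\Lambda_s).\tag{14}$$

**Step 3: the two models.** For $j=0,1$ put
$$\zeta^{(j)}=(I-b_j\tilde H)\prod_{s\text{ doubtful}}\exp(Z_s\Lambda_s)\,\eta.$$
This has the form required in Lemma A.1, with $V=(U',\xi,\xi')$ and $\ell=3$. Its coefficients are polynomials of degree at most two, with bounded coefficients, in a bounded number of the $Z_s$. Its fourth moment is thus at most an absolute constant.

Model $j$ has parameter $\theta_{b_j}$ and the noise given by the lemma with $N=n$. On $\mathcal E\cap F_1\cap F_2$, (13) and (14) show that $X_1,\dots,X_n$ are the coordinates $1,\dots,n$ of
$$\prod_{s\text{ doubtful}}(I+b_0y_sK_s)\exp\{(Z_s+j\delta y_s)\Lambda_s\}\,\eta.$$
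These coordinates depend on $j$ only through $Z_s+j\delta y_s$, $0\le s\le n$.

Given this event, $(U,U',\eta)$ has the same law in both models, and $(\xi,\xi')$ is an independent standard Gaussian vector. By (12) and (F1), the two conditional laws of the sample are at distance at most $1/2$. The event has probability at least $2^{-5}\kappa/2$, so (F2) gives (a).

*(b)* Let $n$ be large, and now let $Q$ be the largest denominator of a convergent of $\omega$ with $Q\le n/8$. The next denominator exceeds $n/8$ and is at most $1/\|Q\omega\|\le Q^\nu/c$. Hence $\log Q\ge c\log n$.

We have $|\omega-r/Q|<Q^{-2}$ for an integer $r$ coprime to $Q$. So any $Q$ consecutive points of an orbit of the rotation come within less than $2/Q$ of every point of the circle. Put $J=\lfloor\sqrt Q\rfloor$, and choose integers $t_0\in[n/2,n/2+Q)$ and $t_1,\dots,t_J\in[0,Q)$ with
$$\|x_{t_0}\|<2/Q,\qquad\|t_j\omega-6j/Q\|<2/Q.$$
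For $1\le i\ne j\le J$ let $t_{ij}=t_0+t_i-t_j\in[3n/8,3n/4]$. The phase $x_{t_{ij}}$ is within less than $6/Q$ of $6(i-j)/Q$. It lies in $(0,6J/Q)$ if $i>j$, and in $(-6J/Q,0)$ if $i<j$.

Take $m=\lceil\log n\rceil$. By the Diophantine condition, for large $n$ the arc $(-6J/Q,6J/Q)$ contains none of the points $k\omega$, $1\le k\le m+1$. Now $\Delta_{t-h}=2$ exactly when $x_t\in[h\omega,(h+1)\omega)$. All the dates $t_{ij}$ are therefore preceded by the same word of length $m$, and $\Delta_{t_{ij}}=2$ exactly when $i>j$.

Put $\Sigma=\sum_{i>j}(i-j)^{-1}=J\sum_{k=2}^Jk^{-1}$. Give the date $t_{ij}$ the weight $1/(\Sigma|i-j|)$, adding weights when dates coincide. This is a matching. Hilbert's inequality (see Montgomery and Vaughan, 1974) states that
$$\Big|\sum_{i\ne j}\frac{z_i\bar z_j}{i-j}\Big|\le\pi\sum_i|z_i|^2\qquad\text{for all complex }z_i.$$
Taking $z_i=e^{\mathrm i\lambda t_i}$ gives
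$$D_n\le\varrho^m+\pi J/\Sigma=O(1/\log n).$$
Proposition 3.1, part (a) and $Q_n\le8n$ complete the proof.

*(c)* Choose the partial quotients of $\omega$ one at a time, the first being 3. Once the $j$-th convergent denominator $q_j$ is fixed, take $n_j\ge j$ with $r_{n_j}(1+\log q_j)\le1/j$. Then take the next partial quotient so large that $q_{j+1}\ge8n_j$. This gives $\|q_j\omega\|\le1/(8n_j)$, so $Q_{n_j}\le q_j$. The last assertion follows from (a). ∎

### A.6 Proof of Theorem 4.3

Put $P_i=2^{i+1}N_i$. The residue of $t+U$ modulo $P_i$ determines whether $t$ has level $i$ and, if it does, the value of $\Delta_t$. Exactly $N_i$ residues have level $i$. Let $n$ be large, and let $j$ be the largest integer with $P_j\le n/4$. Then $P_j\asymp n$ and $N_j\asymp n^{\tau/(1+\tau)}=n^{2\gamma}$.

**Upper bound.** Choose $t_0\in[n/4,n/2]$ with $t_0+U\equiv2^j\pmod{P_j}$. The dates $t_k=t_0+2^{j+1}k$, $0\le k<N_j$, lie in $[n/4,3n/4]$, and $\Delta_{t_k}=2$ exactly when $s_k=1$.

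Take $m=\lceil(\log n)^2\rceil$. If $1\le h\le m$ has 2-adic valuation $i$, then $P_i\le2m^{1+\tau}\le2^j$, so $P_i$ divides $2^j$. Hence $t_k-h+U\equiv-h\pmod{P_i}$, and $\Delta_{t_k-h}$ does not depend on $k$.

Let $w^s$ be uniform on those $t_k$ that are in regime $s$. By (4) at $\lambda=0$, each regime contains $N_j/2+O(N_j^{1/2})$ of them. Therefore
$$w^2_{t_k}-w^1_{t_k}=2s_k/N_j+O(N_j^{-3/2}).$$
A second use of (4) gives $D_n\le\varrho^m+CN_j^{-1/2}=O(n^{-\gamma})$, and Proposition 3.1 applies.

**Lower bound.** Put $\mu_i=N_i^{1/2}/\sum_{l=1}^jN_l^{1/2}$ for $1\le i\le j$. With independent standard Gaussian variables $\xi_t$ and $\xi_{i,r}$, define the stationary process
$$Z_t=\xi_t+\sum_{i=1}^j\mu_i^{1/2}\,\xi_{i,\,t\bmod P_i},$$
which has variance 2. Let $U'$ be uniform on $\{0,1\}$, put $\chi_t=\mathbb 1\{t+U'\text{ is even}\}$, and apply Lemma A.1 with $N=n$ to
$$\zeta_t=\eta_t+\chi_tZ_t\eta_{t-1}.$$

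The event $\mathcal E\cap\{U'\equiv U\bmod2\}$ has probability at least $1/16$. On it, $y_t=\mathbb 1\{\Delta_t=2\}$ satisfies $y_t\le\chi_t$. Since $\chi_t\chi_{t-1}=0$, under $\theta_b$ we obtain
$$X_t=\eta_t+\chi_t(Z_t+by_t)\eta_{t-1},\qquad1\le t\le n.$$
Increasing $b$ by $\delta$ thus amounts to translating the Gaussian variables $\xi$ as follows.

* For each level $1\le i\le j$, at most $N_i$ of the $\xi_{i,r}$ move by $\delta\mu_i^{-1/2}$.
* For the holidays $t\in[1,n]$ of level above $j$, the variable $\xi_t$ moves by $\delta$. There are at most $n2^{-j-1}+1\le CN_j$ of these.

The translation depends only on $U$, and its squared norm is at most
$$\delta^2\Big\{\Big(\sum_{i=1}^jN_i^{1/2}\Big)^2+CN_j\Big\}\le C\delta^2N_j.$$
Take $b=\rho/2$ and $\delta=cn^{-\gamma}$, with $c$ so small that this bound is at most 1 and $\delta\le\rho/4$. Then (F1) and (F2) give the lower bound. ∎
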